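\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,setspace}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{definition}{\sc Definition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{example}{\sc Example}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\STAB}{\mathop{\rm STAB}}
\allowdisplaybreaks

\begin{document}
\title{The size of linear characterizations for\\ random utility models under typical prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how short a linear characterization of random utility models can be. Fix $n\ge 3$ commodities, and draw $J$ price vectors independently from a density that is bounded, has compact support in the positive orthant, and is bounded away from zero on some ball. With probability tending to one, the shortest system of linear inequalities that characterizes rationalizable stochastic demand, with auxiliary variables allowed, has size $\exp(J^{(n-1)/(n+1)})$, up to constant and logarithmic factors in the exponent. If consumers may waste a fraction $\varepsilon\le 1/2$ of their expenditure, the exponent becomes $\min\{J^{(n-1)/(n+1)},\varepsilon^{-(n-1)/2}\}$, again up to constants and powers of $\log J$. The lower bounds use no assumption from complexity theory. The upper bound in the exact case is attained by a flow on the subfamilies in which every budget has an undominated patch in the sense of Koida and Shirai (2024), whose own inequalities turn out not to be sufficient with three commodities.
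\end{abstract}

\onehalfspacing
\section{Introduction}

Kitamura and Stoye (2018) (henceforth, KS) reduced the question of whether repeated cross-sections of demand come from a random utility model (RUM) to membership in a polytope. They describe the polytope by its vertices, and the length of that list is the main obstacle to using their test. Several papers have looked for something shorter. With two commodities, one inequality for each pair of budgets is enough (Hoderlein and Stoye (2014, 2015)). With more commodities, Smeulders, Cherchye and De Rock (2021) generate vertices only as needed, while Turansick (2025) and Chang, Saito and Zhu (2026) use linear systems with auxiliary variables. Koida and Shirai (2024) propose one inequality for each subfamily of budgets, which would open the model to moment inequality methods.

In this paper, we ask how far this search can go. We consider all linear tests at once: the analyst may group bundles in any way and use any auxiliary variables. We study typical prices rather than specially chosen ones. That is, the $J$ price vectors are independent draws from a bounded density that has compact support in the positive orthant and is bounded away from zero on some ball. For each fixed number $n\ge3$ of commodities, we show that, with probability tending to one, the shortest exact linear test has size
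\[
\exp\big(J^{(n-1)/(n+1)+o(1)}\big).
\]
With three commodities the exponent is $\sqrt J$, up to logarithms. Thus a typical family of budgets admits a test that is much shorter than the list of its $2^J$ subfamilies, but it admits no linear test of polynomial size.

We also determine what is gained by giving up exactness. Suppose that a test must accept every RUM, but may also accept a population whose members have Afriat efficiency at least $1-\varepsilon$, where $\varepsilon\le1/2$. Up to constants and powers of $\log J$, the logarithm of the smallest size is then
\[
\min\big\{J^{(n-1)/(n+1)},\ \varepsilon^{-(n-1)/2}\big\}.
\]
The exponent is therefore unchanged until the tolerance exceeds about $J^{-2/(n+1)}$. For a fixed positive tolerance, a test of polynomial size exists, and this holds for all prices in a fixed compact cube.

From a technical viewpoint, the starting point is the notion of an undominated patch, due to Koida and Shirai. Their inequalities are necessary, but Example \ref{ex:ks} below shows that they are not sufficient with three commodities, contrary to their Theorem 1. Their notion nevertheless identifies what a test has to keep track of, namely the subfamilies in which every budget has an undominated patch. The price vectors of such a subfamily are in convex position, which is rare, and this gives the upper bound. For the lower bound, we show that a typical family contains budgets on which rational choices encode the independent sets of an arbitrary graph of bounded degree with $J^{(n-1)/(n+1)-o(1)}$ vertices. We then apply a theorem of G\"o\"os, Jain and Watson (2018).

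Both arguments build on earlier work. The flow characterization in Proposition \ref{prop:flow}(a) is that of Chang, Saito and Zhu (2026), which extends Fiorini (2004). They also delete unreachable nodes; our contribution here is to bound the number that remain. The estimate for convex position is due to B\'ar\'any (2001), and our approximate test adapts Dudley's (1974) approximation of convex sets. Boodaghians and Vetta (2015) use curved configurations in three dimensions to encode planar graphs, and prove that computing the Houtman--Maks index of one consumer is NP-hard. They are free to choose the prices. We must find the graph among given prices, and to match the upper bound we must embed nonplanar graphs with almost no loss of scale. Passing bits along paths within a face of a polytope is a familiar device; see, for example, Aboulker et al.\ (2019). We are not aware of earlier bounds on the size of linear tests for typical prices or for a positive tolerance.

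Section 2 sets out the model and defines linear tests. Section 3.1 states the upper bounds, Section 3.2 gives examples, and Section 3.3 contains the proofs. Section 4 treats the lower bound in the same order. Section 5 concludes. A construction of graphs used in Section 4 is in the Appendix.

\section{Rationalizability and linear tests}

There are $n\ge2$ commodities and $J\ge2$ budgets $B_j=\{y\in\mathbb R^n_+:p_j\cdot y=1\}$, with distinct $p_j\in\mathbb R^n_{++}$. Write $[J]=\{1,\dots,J\}$, and let $B_j^\circ$ be the set of bundles in $B_j$ that lie on no other budget. A \emph{stochastic demand system} is a profile $P=(P_1,\dots,P_J)$ of probability distributions, with $P_j$ on $B_j^\circ$.

Budget $k$ \emph{dominates} a bundle $y$ if $p_k\cdot y<1$. A \emph{patch} is a maximal set of bundles in some $B_j^\circ$ that are dominated by the same budgets. Since $J-1$ half spaces in dimension $n-1$ generate at most $J^{n-1}$ membership patterns, there are at most $J^n$ patches. The vector of their probabilities is denoted by $\pi$. A \emph{behavioral type} selects one patch from each budget, and is identified with its binary vector.

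\begin{definition}
Let $\varepsilon\in[0,1/2]$. A profile $(y_1,\dots,y_J)$ with $y_j\in B_j^\circ$ is $\varepsilon$-rational if the directed graph with an arc $j\to k$ whenever $p_k\cdot y_j<1-\varepsilon$ has no cycle. A system $P$ is $\varepsilon$-rationalizable if it is the profile of marginals of a distribution on $\varepsilon$-rational profiles.
\end{definition}

Thus, a profile is $\varepsilon$-rational when its efficiency index in the sense of Afriat (1973) is at least $1-\varepsilon$. For $\varepsilon=0$ we drop the prefix. A profile is rational if and only if the budgets can be ordered, from best to worst, so that
\begin{equation}\label{order}
p_k\cdot y_j>1\quad\text{whenever $k$ comes after $j$.}
\end{equation}
This depends only on the patches selected, so we may speak of rational types. Let ${\cal P}$ be their convex hull. The following is Theorem 3.1 of KS, in our terms.

\setcounter{theorem}{-1}
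\begin{theorem}
A system $P$ is generated by a RUM if and only if it is rationalizable, and this holds if and only if $\pi\in{\cal P}$.
\end{theorem}

We now specify the characterizations that we compare.

\begin{definition}
A linear test consists of a finite partition of each $B_j^\circ$ into nonempty Borel cells, and a system of linear equations and weak inequalities in the cell probabilities and in auxiliary variables. It accepts $P$ if the system can be solved for the auxiliary variables. Its size is the number of cells plus the number of inequalities. It is $\varepsilon$-accurate if it accepts every rationalizable system and accepts only $\varepsilon$-rationalizable systems. The least size of an $\varepsilon$-accurate test is denoted by $s_\varepsilon$.
\end{definition}

The test may depend on the prices in any way, and its coefficients may be arbitrary real numbers. The characterization of KS is a $0$-accurate test with one auxiliary variable for each rational type. A quantifier-free characterization is one with no auxiliary variable. Note that $J\le s_\varepsilon\le s_0$.

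\begin{assumption}\label{as}
The price vectors are independent draws from a bounded density that vanishes outside a cube $[\underline p,\bar p]^n$ with $\underline p>0$, and is bounded away from zero on some ball.
\end{assumption}

Throughout, $n$ and the density are fixed. Positive constants $c,C$ depend only on them, and may change from line to line. We write $|\cdot|$ for the Euclidean norm and put
\[
\alpha=\frac{n-1}{n+1}.
\]

\section{A short characterization}
\subsection{Characterization by irredundant subfamilies}

Following Koida and Shirai, a patch on $B_j$ is \emph{undominated in} $R\subset[J]$ if $j\in R$ and no budget in $R$ dominates it. Let $U(R)$ be the set of such patches, and $\xi^R$ its indicator vector. If $R\neq\emptyset$, then $U(R)\ne\emptyset$: along a ray that meets no intersection of budgets, take the outermost budget in $R$. The inequalities of Koida and Shirai say that
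\[
\kappa(\pi):=\min_{R\neq\emptyset}\xi^R\cdot\pi
\]
equals one. We call $R$ \emph{irredundant} if each of its members has a patch in $U(R)$. Let $M$ be the number of irredundant subfamilies, including the empty one.

A rational consumer can be described by removing her budgets in order of preference. Start from $R=[J]$. For each $x\in U(R)$, draw an arc labeled $x$ from $R$ to $R\setminus\{j\}$, where $x\subset B_j$. Let ${\cal R}$ be the collection of sets that can be reached in this way. A \emph{flow} is a vector $\lambda(R,x)\ge0$ on these arcs whose inflow equals its outflow at every $R\in{\cal R}$ other than $[J]$ and $\emptyset$. Its \emph{value} is the outflow from $[J]$, and its \emph{load} on a patch $x$ is $\sum_R\lambda(R,x)$.

Finally, let $W(\pi)$ be the largest total weight on rational types in a representation of $\pi$ as a mixture of behavioral types.

\begin{proposition}\label{prop:flow}
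For any budgets and any $\pi$, the following hold.
\begin{enumerate}[(a)]
\item $\pi\in{\cal P}$ if and only if some flow has loads $\pi$. Moreover, $W(\pi)$ is the largest value of a flow whose loads are at most $\pi$.
\item $|{\cal R}|\le M$.
\item $\kappa(\pi)/J\le W(\pi)\le\kappa(\pi)$.
\end{enumerate}
\end{proposition}

Part (c) is what can be said in place of the formula $W=\kappa$ in Theorem 2 of Koida and Shirai. The sets $U(R)$ look like cuts, but a patch labels many arcs, which share its capacity. For this reason the max-flow min-cut theorem does not apply.

Parts (a) and (b) give an exact test of size at most $2J^nM$. Our first theorem bounds $M$, and provides an approximate test whose exponent does not involve $J$.

\begin{theorem}\label{upper}
Let $n\ge2$.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as}, with probability at least $1-1/J$, it holds that $M\le\exp(CJ^\alpha)$, and hence that $s_0\le\exp(CJ^\alpha)$.
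\item For any price vectors in $[\underline p,\bar p]^n$ and any $\varepsilon\in(0,1/2]$,
\[
s_\varepsilon\le 3J^n\exp\big(C\varepsilon^{-(n-1)/2}\log(1/\varepsilon)\big).
\]
\end{enumerate}
\end{theorem}

These bounds also hold for the number of variables and equations in the tests that we construct, after enlarging $C$. By Proposition \ref{prop:flow}(a), the linear program behind part (a) computes $W(\pi)$ as well.

\subsection{Numerical examples}

The first example shows why a characterization has to go beyond $\kappa(\pi)=1$. The second shows how small $M$ can be when prices have special structure.

\begin{example}\label{ex:ks}
Take the budgets in Example 4 of Koida and Shirai: $p_1=(1/2,1/4,1/4)$, $p_2=(1/4,1/2,1/4)$ and $p_3=(1/4,1/4,1/2)$. Budget $k$ dominates $y\in B_j$ exactly when the $k$-th coordinate of $y$ is smaller than the $j$-th. Hence each budget has a top patch, dominated by neither of the others, and a bottom patch, dominated by both. Let $\pi$ put probability $1/2$ on each of these six patches.

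Then $\xi^R\cdot\pi=1$ for every pair $R$, and $\xi^{\{1,2,3\}}\cdot\pi=3/2$, so $\kappa(\pi)=1$. However, two bottom patches form a cycle. Every rational type therefore selects at most one of them, while their probabilities add up to $3/2$. Thus $\pi\notin{\cal P}$.

A rational type in the support of $\pi$ uses at least two top patches, so $W(\pi)\le3/4$. Equality is obtained by putting weight $1/4$ on each of the three types with two top patches and one bottom patch.\footnote{Let $b_j$ be the probability of the bottom patch on $B_j$. The missing inequality $b_1+b_2+b_3\le1$ is a Chv\'atal cut obtained from the three inequalities $b_j+b_k\le1$. Deriving it uses the adding-up and nonnegativity constraints, which the proof of Koida and Shirai omits. The same inequality is known in Bayesian network learning (Bartlett and Cussens (2013)), where $\xi^R\cdot\pi\ge1$ are the cluster inequalities of Jaakkola et al.\ (2010).}
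\end{example}

\begin{example}\label{ex:engel}
Suppose that there are $T$ vectors of relative prices, each observed at $H$ levels of income, so that $J=TH$. An irredundant subfamily contains at most one budget for each vector of relative prices. Hence $M\le(H+1)^T$. For fixed $T$ the exact test is polynomial in the number of income levels, although there are $2^{TH}$ subfamilies.
\end{example}

\subsection{Convex position and the proof of Theorem \ref{upper}}

\subsubsection*{Proof of Proposition \ref{prop:flow}}

(a) By (\ref{order}), the labels along a path from $[J]$ to $\emptyset$ form a rational type, and every rational type arises in this way. The network has no cycle, so every flow is a nonnegative combination of such paths. Each path uses one patch from every budget, so the loads on each budget add up to the value of the flow. This proves the first claim.

The rational part of any representation of $\pi$ gives a flow with loads at most $\pi$. Conversely, given such a flow, the unused part of $\pi$ has the same mass on every budget. It is therefore a nonnegative combination of behavioral types. This proves the second claim.

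(b) For nonempty $R\in{\cal R}$, let $F(R)$ be the set of members that have a patch in $U(R)$. This set is nonempty and irredundant. It suffices to show that it determines $R$, through
\[
R=\Big\{k:\ p_k\cdot y\ge\min_{j\in F(R)}p_j\cdot y\ \text{ for all }y\in\mathbb R^n_+\Big\}.
\]
If the numbers $p_j\cdot y$ are distinct, the minimizer over $R$ belongs to $F(R)$. By continuity, the minima over $R$ and over $F(R)$ agree for all $y\in\mathbb R^n_+$. Thus every $k\in R$ belongs to the right side. If $k\notin R$, then $k$ was removed on the way to $R$ by means of a bundle $y$ with $p_k\cdot y=1<p_j\cdot y$ for all $j\in R$. So $k$ does not belong to the right side.

(c) Every rational type $a$ satisfies $\xi^R\cdot a\ge1$, by considering the best budget in $R$. This gives the upper bound. For the lower bound, suppose that $\kappa(\pi)>0$. Send one unit of flow from $[J]$, and split the amount arriving at $R$ among the arcs $x\in U(R)$ in the proportions $\pi_x/(\xi^R\cdot\pi)$. The amounts passing through the nonempty sets add up to $J$. Hence the load on $x$ is at most $J\pi_x/\kappa(\pi)$. Multiply the flow by $\kappa(\pi)/J$ and apply (a). \qed

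\subsubsection*{Proof of Theorem \ref{upper}(a)}

Let $R$ be irredundant and $j\in R$. Some $y$ satisfies $p_j\cdot y<p_k\cdot y$ for all other $k\in R$. Hence the price vectors in $R$ are in \emph{convex position}: each is a vertex of their convex hull.

We first show that $k$ independent price vectors are in convex position with probability at most
\begin{equation}\label{convpos}
\big(Ck^{-2/(n-1)}\big)^k .
\end{equation}
This is B\'ar\'any's (2001) bound; we include a short derivation. By Bronshtein (1976), for $\eta\in(0,1]$ there are at most $\exp(C\eta^{-(n-1)/2})$ compact convex subsets of the cube such that every nonempty compact convex subset is within Hausdorff distance $\eta$ of one of them.

If $K$ and $K'$ are convex and within distance $\eta$, then every $q\in\partial K$ is within $\eta$ of $\partial K'$. Indeed, $q$ is within $\eta$ of $K'$, while moving more than $\eta$ from $q$ along an outer normal of $K$ leads outside $K'$. The $\eta$-neighborhood of $\partial K'$ has volume at most $C\eta$. Since the density is bounded, the probability of convex position is at most $\exp(C\eta^{-(n-1)/2})(C\eta)^k$. Taking $\eta=k^{-2/(n-1)}$ gives (\ref{convpos}).

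Now $1+2/(n-1)=1/\alpha$ and $\binom Jk\le(eJ/k)^k$. With $A=(eCJ)^\alpha$, we obtain
\[
\mathbb E[M]\le1+\sum_{k=1}^J(A/k)^{k/\alpha}\le1+Je^{A/\alpha},
\]
because $(A/k)^k\le e^A$. Markov's inequality gives the bound on $M$. The bound on $s_0$ follows from Proposition \ref{prop:flow}. \qed

\subsubsection*{Proof of Theorem \ref{upper}(b)}

We round the set of remaining budgets in a way that preserves inclusion. Let $\eta=\varepsilon\min\{\underline p,1/2\}/2$. Fix a sphere that encloses the cube and is at distance at least one from it. Choose a set $Z$ of at most $C\eta^{-(n-1)/2}$ points on the sphere such that every point of the sphere is within $\sqrt\eta$ of $Z$.

For $R\ne\emptyset$, let $K(R)$ be the convex hull of $\{p_j:j\in R\}$, and define
\[
R^\sharp=\big\{k:\ |p_k-z|\ge\eta\lfloor\dist(z,K(R))/\eta\rfloor\ \text{ for all }z\in Z\big\}.
\]
Put $\emptyset^\sharp=\emptyset$. Then $R\subset R^\sharp$, and $R\subset S$ implies $R^\sharp\subset S^\sharp$. Each $R^\sharp$ is determined by $|Z|$ integers between $0$ and $C/\eta$. Hence the collection ${\cal R}^\sharp$ of these sets has at most $\exp(C\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ members.

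We claim that
\begin{equation}\label{round}
\dist(p_k,K(R))\le2\eta\quad\text{for all }k\in R^\sharp .
\end{equation}
Suppose that this distance is $t>0$. Let $u$ be the unit vector pointing to $p_k$ from its nearest point in $K(R)$. The ray from $p_k$ in direction $u$ meets the sphere at distance at least one. Choose $z\in Z$ within $\sqrt\eta$ of the meeting point, and put $h=(z-p_k)\cdot u\ge1/2$. Then
\[
\dist(z,K(R))\ge h+t,\qquad |z-p_k|\le\sqrt{h^2+\eta}\le h+\eta .
\]
Since $k\in R^\sharp$, we have $h+\eta\ge h+t-\eta$, which proves (\ref{round}).

To define the test, partition each $B_j^\circ$ according to the set $\{k:p_k\cdot y<1-\varepsilon\}$. There are at most $J^n$ cells in total. Draw an arc from $R$ to $S$ whenever $S\subsetneq R$ are in ${\cal R}^\sharp$. The auxiliary variables are a unit flow $\lambda(R,S)$ from $[J]$ to $\emptyset$, and numbers $\mu(R,S,x)\ge0$. The latter are defined for every arc and every cell $x$ that lies on a budget in $R\setminus S$ and satisfies
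\begin{equation}\label{eligible}
p_k\cdot y\ge1-\varepsilon\quad\text{for all }k\in R,\ y\in x .
\end{equation}
We require that $\sum_{x\subset B_j}\mu(R,S,x)=\lambda(R,S)$ for each $j\in R\setminus S$, and that $\sum_{(R,S)}\mu(R,S,x)=P_j(x)$ for each cell $x\subset B_j$. The size is at most $3J^n|{\cal R}^\sharp|^2$.

Suppose that $P$ is accepted. Draw a path according to $\lambda$. For each budget $j$ removed on the arc $(R,S)$, draw a cell $x\subset B_j$ with probability $\mu(R,S,x)/\lambda(R,S)$, and then draw $y_j$ from $P_j$ conditional on $x$. The marginals are $P$. By (\ref{eligible}), if $p_k\cdot y_j<1-\varepsilon$, then $k$ was removed on a strictly earlier arc than $j$. So the profile is $\varepsilon$-rational.

Conversely, take a rational profile, and relabel the budgets so that $1,\dots,J$ is an order as in (\ref{order}). Put $R_i=\{i,\dots,J\}$ and $R_{J+1}=\emptyset$. After deleting repetitions, the sets $R_i^\sharp$ form a path from $[J]$ to $\emptyset$. If $j\in R_i^\sharp\setminus R_{i+1}^\sharp$, then $i\ge j$, and so $q\cdot y_j\ge1$ for all $q\in K(R_i)$. Since $|y_j|\le1/\underline p$, (\ref{round}) gives
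\[
p_k\cdot y_j\ge1-2\eta/\underline p\ge1-\varepsilon\quad\text{for all }k\in R_i^\sharp .
\]
Thus the cell of $y_j$ satisfies (\ref{eligible}), and the profile is accepted. The set of accepted vectors is convex, and there are finitely many profiles of cells. Hence every rationalizable system is accepted. \qed

\section{Optimality and its implication}
\subsection{The least size of a linear test}

With two commodities, the tests in Section 3 are wasteful: the pairwise inequalities give $s_0=O(J^2)$ (Hoderlein and Stoye (2015)). Our main theorem shows that, with three or more commodities, both exponents are the best possible up to logarithmic factors.

\begin{theorem}\label{lower}
Let $n\ge3$, and suppose that Assumption \ref{as} holds. For large $J$, with probability at least $1-C/J$, it holds simultaneously for all $\varepsilon\in[0,1/2]$ that
\[
\log s_\varepsilon\ge c\,\frac{m}{\log m},\qquad\text{where }\ m=\min\Big\{\Big(\frac J{\log J}\Big)^{\alpha},\ \varepsilon^{-(n-1)/2}\Big\}.
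\]
For $\varepsilon=0$, the second term in the minimum is read as infinite.
\end{theorem}

Together, the two theorems answer the question posed in the Introduction.

\begin{corollary}\label{cor}
Let $n\ge3$, and suppose that Assumption \ref{as} holds. With probability tending to one as $J\to\infty$, the following hold.
\begin{enumerate}[(a)]
\item The least number $r$ of inequalities in a linear description of ${\cal P}$, with auxiliary variables allowed, satisfies
\[
\frac{cJ^\alpha}{(\log J)^{1+\alpha}}\le\log r\le CJ^\alpha .
\]
\item For all $\varepsilon\in[0,1/2]$, with $m_\varepsilon=\min\{J^\alpha,\varepsilon^{-(n-1)/2}\}$,
\[
\frac{c\,m_\varepsilon}{(\log J)^2}\le\log s_\varepsilon\le C\,m_\varepsilon\log J .
\]
\end{enumerate}
\end{corollary}

The lower bound in (a) applies in particular to quantifier-free linear characterizations. It also applies to moment inequalities with nuisance parameters that enter linearly, as in Cox and Shi (2023). Part (b) shows that the bound does not rest on violations of negligible size.

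The exponents have a geometric explanation. An indifference surface in price space departs from its tangent plane by about $\delta^2$ over a distance $\delta$. The natural unit is therefore a box of width $\delta$ and thickness $\delta^2$, which has volume $\delta^{n+1}$. Such boxes contain observed prices when $\delta\gtrsim J^{-1/(n+1)}$, and comparisons at this scale matter when $\delta^2\gtrsim\varepsilon$. A surface meets about $\delta^{-(n-1)}$ boxes. The proof shows that each can carry a bit of information, and that these bits can be linked in an arbitrary pattern of bounded degree.

\subsection{A numerical example}

The following example displays the basic component of the proof.

\begin{example}
Let $p_0=(1,1,1)$, $p_1=(1.1,1,0.91)$ and $p_2=(1,1.1,0.91)$. For $\nu\in\mathbb R^3_{++}$, the bundle $\nu/(p_0\cdot\nu)$ lies on $B_0$, and budget $k$ dominates it when $(p_k-p_0)\cdot\nu<0$. Direct calculation gives
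\[
\begin{array}{c|cc|c}
\nu&(p_1-p_0)\cdot\nu&(p_2-p_0)\cdot\nu&\text{dominating budgets}\\\hline
(1,1,1)&0.01&0.01&\emptyset\\
(0.85,1,1)&-0.005&0.01&\{1\}\\
(1,0.85,1)&0.01&-0.005&\{2\}\\
(0.85,0.85,1)&-0.005&-0.005&\{1,2\}
\end{array}
\]
All four patterns are available, which is impossible on a budget line in the plane. If only the first and last rows are chosen, budget $0$ is ranked above both neighbors or below both, as far as direct comparisons are concerned. It passes one bit between them, but no chain of revealed preference runs through it along these two links. If three rows are allowed, it imposes a constraint on two bits.
\end{example}

\subsection{The proofs of results in this section}

For a graph $G$, let $\STAB(G)$ be the convex hull of the indicator vectors of its independent sets. The \emph{extension complexity} of a polytope is the least number of inequalities in a linear system whose solution set has that polytope as an affine image. We use the following result of G\"o\"os, Jain and Watson (2018, Theorem 1, whose graphs have bounded degree).

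\medskip
\noindent{\sc Fact.} \emph{There are constants $D\ge2$ and $c>0$ such that, for every large $N$, some graph $G$ with $N$ vertices and degrees at most $D$ has $\STAB(G)$ of extension complexity at least $\exp(cN/\log N)$.}\footnote{Isolated vertices can be added to obtain exactly $N$ vertices.}
\medskip

Fix this $D$, and put $d=n-1\ge2$. The first lemma represents $G$ by a graph $\Gamma$ in which all interactions are local. Each node $j$ of $\Gamma$ has a \emph{position} $z_j\in\mathbb Z^d$, a \emph{height} $t_j\in\frac1{200}\mathbb Z$, and a list ${\cal T}_j$ of at most three sets of its neighbors. A selection $(T_j)$ with $T_j\in{\cal T}_j$ is \emph{admissible} if, for every edge $jk$, exactly one of $k\in T_j$ and $j\in T_k$ holds. We then orient the edge as $j\to k$ when $k\in T_j$.

\begin{lemma}\label{layout}
Let $L$ be a multiple of $2D$, and let $G$ have $L^d/D$ vertices and degrees at most $D$. There is a graph $\Gamma$ as above with the following properties.
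\begin{enumerate}[(i)]
\item $\|z_j\|_\infty\le800L$ and $0\le t_j\le4dL$. Each $z_j$ has at most one odd coordinate.
\item Neighbors differ in position by a signed unit coordinate vector, and in height by at most $1/200$. Distinct nodes with the same position differ in height by at least $2$.
\item Each $T\in{\cal T}_j$ has at most two members. If it has two, they lie in perpendicular directions from $z_j$, and all coordinates of $z_j$ are even.
\item An admissible selection has no directed cycle, and the heights at the ends of each of its directed paths differ by at most $1/50$.
\item For each vertex $v$ of $G$ there are a node $j(v)$ and a set $T(v)\in{\cal T}_{j(v)}$ such that, as $(T_j)$ ranges over the admissible selections, $\{v:T_{j(v)}=T(v)\}$ ranges over exactly the independent sets of $G$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The second lemma lets us disregard the budgets that we do not use.

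\begin{lemma}\label{extend}
A rational profile of bundles $y_j\in B_j^\circ$ on a subfamily of budgets extends to a rational profile on all budgets.
\end{lemma}

\begin{proof}
Order the subfamily as in (\ref{order}), and add one budget $k$. If $k$ dominates none of the chosen bundles, place it last and choose any $y_k\in B_k^\circ$. Otherwise, let $i$ be the first budget with $p_k\cdot y_i<1$. Place $k$ just before $i$, and put $y_k=y_i/(p_k\cdot y_i)$. Then $p_l\cdot y_k>1$ for $l=i$ and for all later $l$. These inequalities survive a small move of $y_k$ into $B_k^\circ$. Thus (\ref{order}) holds for the enlarged subfamily, and we may repeat.
\end{proof}

\subsubsection*{Proof of Theorem \ref{lower}}

\emph{(Step 1: finding the budgets.)} Let $p^*$ be the center of a ball on which the density is bounded away from zero. Define a bijection of $\mathbb R^d\times\mathbb R$ onto $\mathbb R^n$ by
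\[
\varphi(v,h)=p^*+\Big(v,\ |v|^2-\sum_{i=1}^dv_i+h\Big).
\]
It preserves volume. For a multiple $L$ of $2D$, put $\delta=\delta_0/L$, where $\delta_0\le10^{-4}$ is a small positive constant. To each $(z,t)\in\mathbb Z^d\times\frac1{200}\mathbb Z$ with $\|z\|_\infty\le800L$ and $0\le t\le4dL$, attach the box
\[
\big\{\varphi(\delta z',\delta^2t'):\ |z'-z|\le10^{-3},\ |t'-t|\le10^{-3}\big\}.
\]
For a given $L$ there are at most $CL^n$ boxes, and they are disjoint. If $\delta_0$ is small enough, all of them lie in the ball, whatever $L$ is. Each then has probability at least $cL^{-(n+1)}$.

Let $L^*=c_1(J/\log J)^{1/(n+1)}$, with $c_1$ small. For $L\le L^*$, a given box contains no observed price vector with probability at most $\exp(-cJL^{-(n+1)})\le J^{-2}$. The total number of boxes for all $L\le L^*$ is at most $CJ$. Hence, with probability at least $1-C/J$, every box contains an observed price vector. From now on we assume this event, which does not depend on $\varepsilon$.

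If $m$ is below any given constant, the conclusion follows from $s_\varepsilon\ge J$ and $m\ge2$, after reducing $c$. So let $m$ be large. Let $L$ be the largest multiple of $2D$ with
\begin{equation}\label{L}
L\le L^*\quad\text{and}\quad\varepsilon<\frac{\delta^2}{4n\bar p}.
\end{equation}
Then $L^d$ is within constant factors of $m$. Take $G$ from the Fact, with $N=L^d/D$, and take $\Gamma$ from Lemma \ref{layout}. For each node $j$, choose a budget whose price vector lies in the box of $(z_j,t_j)$. Give that budget the index $j$, and write $p_j=\varphi(\delta z'_j,\delta^2t'_j)$.

\medskip
\noindent\emph{(Step 2: choosing the bundles.)} For a node $j$ and $T\in{\cal T}_j$, put
\[
g=\frac32\sum_{k\in T}(z_k-z_j),\qquad
\nu=\big(\mathbf 1-\delta(2z_j'+g),\ 1\big),\qquad
y_j(T)=\frac{\nu}{p_j\cdot\nu},
\]
where $\mathbf 1$ is the vector of ones in $\mathbb R^d$. Since $\delta_0\le10^{-4}$, we have $\nu\in[1/2,3/2]^n$, and so $y_j(T)\in B_j$. For any other node $k$, the definition of $\varphi$ gives
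\begin{equation}\label{E}
p_k\cdot y_j(T)-1=\frac{\delta^2E_k}{p_j\cdot\nu},\qquad
E_k=|z'_k-z'_j|^2-g\cdot(z'_k-z'_j)+t'_k-t'_j .
\end{equation}
We claim that
\begin{align}
p_k\cdot y_j(T)&<1-\varepsilon&&\text{if }k\in T,\label{attack}\\
p_k\cdot y_j(T)&>1&&\text{if }k\notin T\cup\{j\}\text{ and }t_k\ge t_j-0.4 .\label{spare}
\end{align}

To prove this, put $w=z_k-z_j$ and $Q(w)=\sum_iw_i(w_i-g_i)$. By the size of the boxes and $|g|<2.2$,
\begin{equation}\label{err}
\big|E_k-Q(w)-(t_k-t_j)\big|\le\frac{2|w|+4}{500}.
\end{equation}
If $k\in T$, then $Q(w)=-1/2$, so $E_k\le-0.48$. Since $p_j\cdot\nu\le\frac32n\bar p$, (\ref{L}) and (\ref{E}) give (\ref{attack}).

Now let $k$ be as in (\ref{spare}). Suppose first that $k$ has the same position as a member of $T\cup\{j\}$. By (ii), $|t_k-t_j|\ge1.99$, and hence $t_k-t_j\ge1.99$. Here $Q(w)\ge-1/2$ and $|w|\le1$, so $E_k>0$.

Suppose next that $k$ has any other position. Each $g_i$ is $0$ or $\pm3/2$. A term of $Q(w)$ with $w_i\neq0$ therefore equals $-1/2$ if $w_i=2g_i/3$, and is at least $\max\{1,|w_i|/2\}$ otherwise. At most one term is negative. This is clear if $|T|\le1$; if $|T|=2$, it holds because $w$ has at most one odd coordinate, by (i) and (iii). At least one term is positive, by the assumption on the position of $k$.

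Let $S\ge1$ be the sum of the positive terms. Then
\[
Q(w)\ge S-\tfrac12\ge\tfrac S2\ge\tfrac12,\qquad |w|\le2S+1\le6Q(w).
\]
So the right side of (\ref{err}) is at most $Q(w)/25$. It follows that $E_k\ge0.48-0.4>0$, which proves (\ref{spare}).

Both (\ref{attack}) and (\ref{spare}) are strict. We may therefore move each $y_j(T)$ slightly so that it lies in $B_j^\circ$.

\medskip
\noindent\emph{(Step 3: admissible selections are rational.)} Let $(T_j)$ be admissible, and consider the profile $(y_j(T_j))$ on the nodes of $\Gamma$. By (\ref{spare}), an arc $j\to k$ with $p_k\cdot y_j(T_j)<1$ is either an oriented edge of $\Gamma$ or a \emph{descent}, along which the height falls by more than $0.4$.

By (iv), a cycle must contain a descent. Between successive descents, it follows a directed path of $\Gamma$, and so gains at most $1/50$ in height. It would thus lose height in total, which is impossible. Hence the profile is rational. By Lemma \ref{extend}, it extends to a rational profile on all $J$ budgets.

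\medskip
\noindent\emph{(Step 4: the test describes $\STAB(G)$.)} Take an $\varepsilon$-accurate test of size $s$. Add a variable $\omega_j(T)$ for each node $j$ and each $T\in{\cal T}_j$, and regard the cell probabilities as variables too. Add the following constraints.
\begin{enumerate}[(a)]
\item Each $\omega_j$, and the vector of cell probabilities on each budget, is a probability vector.
\item For each node $j$, the probability of a cell on $B_j$ is the sum of $\omega_j(T)$ over those $T$ for which $y_j(T)$ lies in the cell.
\item For each edge $jk$ of $\Gamma$, $\ \sum_{T\ni k}\omega_j(T)+\sum_{T\ni j}\omega_k(T)=1$.
\end{enumerate}
There are at most $J\le s$ nodes, so the resulting system has at most $4s$ inequalities. We claim that its projection on $\omega$ is the convex hull of the indicator vectors of admissible selections.

Each such vector is in the projection, because the test accepts the rational profile found in Step 3. Conversely, take any solution. Define $P_j$ for a node $j$ by putting mass $\omega_j(T)$ on $y_j(T)$. On every other budget, put the probability of each cell on one of its points. The test accepts this $P$, which is therefore $\varepsilon$-rationalizable.

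By (\ref{attack}) and (\ref{spare}), the bundles $y_j(T)$ for different $T\in{\cal T}_j$ are distinct. We thus obtain a random selection $(T_j)$ with marginals $\omega$, whose profile is $\varepsilon$-rational almost surely. By (\ref{attack}), for any edge $jk$, the events $k\in T_j$ and $j\in T_k$ cannot both occur. By (c), their probabilities add up to one. So the selection is admissible almost surely, which proves the claim.

By (v), the further projection on the coordinates $\omega_{j(v)}(T(v))$ is $\STAB(G)$. The Fact gives $4s\ge\exp(cN/\log N)$. Since $N$ is within constant factors of $m$, the theorem follows. \qed

\subsubsection*{Proof of Corollary \ref{cor}}

A description of ${\cal P}$ with $r$ inequalities is a $0$-accurate test of size at most $r+J^n$. Theorem \ref{lower} thus gives the lower bound in (a). The upper bound is attained by the flow in Proposition \ref{prop:flow} with value one, by Theorem \ref{upper}(a).

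The lower bound in (b) follows from Theorem \ref{lower}, since $m\ge m_\varepsilon/(\log J)^\alpha$ and $\log m\le\log J$. For the upper bound, use $s_\varepsilon\le s_0$ and Theorem \ref{upper}(a) if $m_\varepsilon=J^\alpha$. Otherwise $\log(1/\varepsilon)\le\log J$, and Theorem \ref{upper}(b) applies. \qed

\section{Conclusion}

We have determined the least size of a linear characterization of RUMs with three or more commodities under Assumption \ref{as}, up to logarithmic factors in the exponent. The result covers exact tests and tests that tolerate a given loss of efficiency. In the exact case, no change of variables improves substantially on a flow through the irredundant subfamilies of budgets. A positive tolerance helps only when it is coarser than the resolution of the price data.

The result has limits. The lower bound is asymptotic and its constants are small, so it says little about a data set with a few dozen budgets. It concerns tests that are valid for every demand distribution. It does not exclude short tests under further restrictions on demand, or under designed prices such as those in Example \ref{ex:engel}. Nor does it cover nonlinear characterizations.

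Two questions remain within the present framework. One is whether the logarithmic gap in Corollary \ref{cor} can be removed. The other is the number of facets of ${\cal P}$ under typical prices. We bound it from below, but it may be far larger than the size of the shortest system with auxiliary variables.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{layout}}

\emph{(Routing.)} Place one token on each site $x\in\{0,\dots,L-1\}^d$. Divide the sites into blocks of $D$ consecutive sites in direction $e_1$, and give one block and its tokens to each vertex of $G$. Assign to each edge of $G$ one token from each of its ends, using no token twice. Since $L$ is even and there are at most $L^d/2$ edges, some permutation brings the two tokens of every edge to a pair of sites $x,x+e_1$.

By Alon, Chung and Graham (1994), any permutation of this grid can be carried out in $r\le(2d-1)L$ rounds, where each round swaps the tokens on disjoint pairs of adjacent sites.\footnote{They show that $L$ rounds suffice on a path with $L$ vertices. They also show that $2r_1+r_2$ rounds suffice on the product of two graphs that need $r_1$ and $r_2$ rounds.} We build $\Gamma$ from the trajectories of the tokens.

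\medskip
\noindent\emph{(Ramps.)} There are floors $f=0,1,\dots,r+1$, and floor $f$ has height $2f$. For each site, put $a_x=800x$ and $b_x=a_x+200e_1$. For each $f\le r$, join the node at $a_x$ on floor $f$ to the node at $b_x$ on floor $f+1$ by a \emph{ramp}. This is the path that repeats the eight steps
\[
e_1,\ e_1,\ -e_2,\ -e_2,\ e_1,\ e_1,\ e_2,\ e_2
\]
fifty times, and rises by $1/200$ at each step. It repeats no position, and it turns at every second node. Relative to $a_x$, its first coordinate is in $[0,200]$ and vanishes only at its start. Its second coordinate is in $[-2,0]$, and the others are zero.

\medskip
\noindent\emph{(Floors.)} The rest of $\Gamma$ consists of paths of constant height, with a node at every lattice point. We list their ends and turning points relative to $a_x$, in units of $200$. The plane used is that of $(e_1,e_2)$ unless stated otherwise.

On floor $f\in\{1,\dots,r\}$ we carry out round $f$, as follows.
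\begin{itemize}
\item If the token at $x$ stays, use $(1,0),(1,1),(0,1),(0,0)$.
\item If $x$ and $x+e_1$ swap, use the two paths $(1,0),(4,0)$ and $(5,0),(5,1),(0,1),(0,0)$.
\item If $x$ and $x+e_i$ swap with $i\ge2$, use the two paths $(1,0),(1,2),(0,2),(0,4)$ and $(1,4),(1,5),(-1,5),(-1,0),(0,0)$, in the plane of $(e_1,e_i)$.
\end{itemize}
Each path leads from the point $b$ of the token's old site to the point $a$ of its new site.

On floor $0$, draw a comb for each vertex of $G$. It has a tooth from $a_x$ to $a_x+200e_2$ for each site $x$ in the block, and a straight line joining the tips of the teeth.

On floor $r+1$, join the two tokens of each edge of $G$, at sites $x$ and $x+e_1$, by $(1,0),(1,1),(5,1),(5,0)$. Call the node at $(1,1)$ a \emph{terminal}. The other tokens end at $b_x$.

The two paths of a swap are disjoint. Every figure on a floor lies within distance $200$, in the maximum norm, of the segment spanned by the points $a_x$ of the sites it involves. For different stays, swaps, combs or joins on one floor, these segments are at least $800$ apart. So the figures on each floor are disjoint. By the listed coordinates, they meet the positions of the ramps only at the points $a_x$ and $b_x$. Ramps at different sites share no position, and ramps at the same site are vertical translates by multiples of $2$.

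This proves (ii). Every node lies on a coordinate line through a point with even coordinates, and $2(r+1)\le4dL$. Hence (i) holds.

\medskip
\noindent\emph{(Lists.)} Give each node that is not a terminal two complementary sets of neighbors.
\begin{itemize}
\item At a leaf, or at a node of degree two where the path turns, use the empty set and the set of all neighbors.
\item At a node of degree two where the path is straight, use the two singletons.
\item At a node of degree three, which lies on a comb, use the neighbor in direction $-e_1$ and the pair in directions $e_1$ and $-e_2$.
\end{itemize}

Cutting $\Gamma$ at the terminals splits it into trees, one for each vertex $v$ of $G$. The tree of $v$ consists of its comb and the trajectories of its tokens. At a node that is not a terminal, the orientation of one incident edge determines which of the two sets is selected. Hence each tree has exactly two orientations that agree with these lists, and they are the reverses of each other. Call them \emph{on} and \emph{off}. Let $j(v)$ be any node of the comb, and let $T(v)$ be the set it selects when the tree is on.

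At the terminal of an edge $uv$ of $G$, the four states of the two trees correspond to the four sets of its neighbors. List the three sets other than the one in which both trees are on. A selection is then admissible exactly when it comes from states of the trees in which the vertices that are on form an independent set. This proves (v). Terminals, turning nodes and nodes of degree three all have even coordinates, and no listed set contains two opposite neighbors. This proves (iii).

Finally, in an admissible selection, each turning node in the interior of a ramp is a source or a sink. No directed path or cycle passes through it. Cut $\Gamma$ at all these nodes. Each piece is either a path of two ramp edges, or a connected figure on one floor together with two edges of each ramp attached to it. Every piece is a tree, and a path within it uses at most four ramp edges. Thus there is no directed cycle, and a directed path changes height by at most $4/200$. This proves (iv). \qed

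\section*{References}
\begingroup\small\singlespacing
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aboulker, P., S. Fiorini, T. Huynh, M. Macchia and J. Seif (2019): Extension complexity of the correlation polytope. \emph{Operations Research Letters}, 47.

Afriat, S. N. (1973): On a system of inequalities in demand analysis: an extension of the classical method. \emph{International Economic Review}, 14.

Alon, N., F. R. K. Chung and R. L. Graham (1994): Routing permutations on graphs via matchings. \emph{SIAM Journal on Discrete Mathematics}, 7.

B\'ar\'any, I. (2001): A note on Sylvester's four-point problem. \emph{Studia Scientiarum Mathematicarum Hungarica}, 38.

Bartlett, M. and J. Cussens (2013): Advances in Bayesian network learning using integer programming. arXiv:1309.6825.

Boodaghians, S. and A. Vetta (2015): Testing consumer rationality using perfect graphs and oriented discs. arXiv:1507.07581.

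Bronshtein, E. M. (1976): $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17.

Chang, H., K. Saito and M. Zhu (2026): Random utility models in the consumption-budget setting: vertex and network-flow characterizations. arXiv:2611.17692.

Cox, G. and X. Shi (2023): Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies}, 90.

Dudley, R. M. (1974): Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10.

Fiorini, S. (2004): A short proof of a theorem of Falmagne. \emph{Journal of Mathematical Psychology}, 48.

G\"o\"os, M., R. Jain and T. Watson (2018): Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing}, 47.

Hoderlein, S. and J. Stoye (2014): Revealed preferences in a heterogeneous population. \emph{Review of Economics and Statistics}, 96.

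Hoderlein, S. and J. Stoye (2015): Testing stochastic rationality and predicting stochastic demand: the case of two goods. \emph{Economic Theory Bulletin}, 3.

Jaakkola, T., D. Sontag, A. Globerson and M. Meila (2010): Learning Bayesian network structure using LP relaxations. \emph{Proceedings of AISTATS}.

Kitamura, Y. and J. Stoye (2018): Nonparametric analysis of random utility models. \emph{Econometrica}, 86.

Koida, N. and K. Shirai (2024): A dual approach to nonparametric characterization for random utility models. arXiv:2403.04328.

Smeulders, B., L. Cherchye and B. De Rock (2021): Nonparametric analysis of random utility models: computational tools for statistical testing. \emph{Econometrica}, 89.

Turansick, C. (2025): An alternative approach for nonparametric analysis of random utility models. \emph{Journal of Economic Theory}, 226.
\endgroup

\end{document}
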